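# Single-Round Locally Private Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression when each of $n$ agents sends one $\varepsilon$-locally differentially private message, with no feedback from the analyst and no public data. Covariates lie in the unit ball of $\mathbb R^d$ and the parameter lies in the ball of radius $B$. With interaction, the optimal excess risk is of order $\sqrt{d/N}$, where $N=n\varepsilon^2$. Smith, Thakurta and Upadhyay asked whether interaction is necessary for problems such as this one. We answer the question for logistic regression by determining the single-round minimax rate, up to logarithmic factors, for every fixed $B$ and all $10\log^3N\le d\le N$.

In the first part, the labels follow a logistic model and the covariates are arbitrary. An estimating equation obtained by inverting the link then attains $\sqrt{d/N}$ in one round. In the second part, the labels are arbitrary too, and we show that: (1) for $B\le\pi$, one round still attains the interactive rate up to logarithms; (2) for $B>\pi$, every single-round protocol loses a power of $N/d$; (3) for $B>\pi$ and $\mathrm{polylog}(1/\alpha)\le d\le1/\alpha$, the number of agents needed for excess risk $\alpha$ is
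$$\tilde\Theta\Big(d\,\varepsilon^{-2}\,\alpha^{-1-\frac{\pi}{4\arctan(\pi/B)}}\Big).$$

## 1 Introduction

Logistic regression is the standard Generalized Linear Model (GLM) for binary outcomes, and it is often fitted to sensitive records. Under Local Differential Privacy (LDP), each agent randomizes her record before releasing it. Noisy gradient descent is optimal in this model [DJW13], but it queries agents adaptively over many rounds. A survey collects all its reports at once. Smith, Thakurta and Upadhyay [STU17] therefore asked how much interaction locally private convex learning requires, with logistic regression as a leading example. To our knowledge, the single-round rate for this example has remained unknown, as has whether it differs from the interactive rate.

Our question is also motivated by the work of Qiu, Liu and Wang [QLW22], who needed a one-round GLM estimator in order to pay agents for truthful reports. They start from the stationarity condition of the likelihood and invert the link. The resulting equation depends on the data only through sums of per-agent statistics that do not involve the parameter. Our mechanisms also use only such sums, and we find how far one round can go in the local model. Our contributions are as follows.

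- In the first part we assume that the model is well specified. We invert the link in multiplicative form, which removes the poles of the sigmoid from the estimating equation. One round then gives excess risk $O(\sqrt{d/N})$ for every covariate distribution on the unit ball, and this is optimal even with interaction (Theorems 1 and 2).

- In the second part we make no assumption on the labels. The poles can now be removed only approximately, at a cost governed by
$$\lambda=\lambda(B):=\frac4\pi\arctan\min\Big\{1,\frac\pi B\Big\}\in(0,1].$$
We prove upper and lower bounds that match up to logarithms (Theorems 3 and 4). They have three consequences.
  1. In every dimension, $\tilde O(d\varepsilon^{-2}\alpha^{-1-1/\lambda})$ agents suffice for excess risk $\alpha$.
  2. This number is necessary when $\mathrm{polylog}(1/\alpha)\le d\le1/\alpha$. The exponent $1+1/\lambda$ equals $2$ for $B\le\pi$, is about $3.58$ at $B=10$, and grows like $B/4$.
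  3. Interaction gives a polynomial improvement exactly when $B>\pi$.

All proofs are in the Appendix.

## 2 Related work

The general single-round algorithm of [STU17] needs a number of agents exponential in $d$. The closest upper bound to ours is that of Zheng, Mou and Wang [ZMW17]. They approximate the gradient of a smooth GLM loss by Chebyshev polynomials, and for logistic regression their sample complexity is quasi-polynomial in $1/\alpha$. The bounds of [WGSX20] cover wider classes of losses, but are exponential either in $d$ or in a power of $1/\alpha$. The polynomial bounds of [WHZGX23] use public unlabeled data and distributional assumptions on the covariates.

Fitting a GLM from polynomial statistics is an established idea [ZMW17, HAB17]. Approximations of the sigmoid with small coefficients appear in kernel learning [SSS11], and approximate factorization norms are known to govern single-round query release [ENU20]. These tools point to a polynomial bound with some exponent depending on $B$. Our concern is the exact exponent.

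Separations between interactive and single-round LDP go back to [KLNRS11]. Dagan and Feldman [DF20] proved exponential lower bounds for large-margin classification and for certain convex losses. Those bounds do not apply to the logistic loss with a fixed radius, whose sample complexity is polynomial by Corollary 2. We borrow their device of hiding a perturbation with small moments along a random direction. Complex analysis was used to solve a related extremal problem for population recovery in [PSW17, DOS20].

More recently, [ACC26] and [ZTDMW26] showed that interaction helps linear regression in the vertical federated and the shuffle models. Both the loss and the trust model there differ from ours.

## 3 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices, and $\|a\|_\Sigma^2=a^T\Sigma a$. Let $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=\log(1+e^{-t})$. Then
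$$\ell'(t)=-\sigma(-t)=\tfrac12\big(\tanh(t/2)-1\big),\qquad 0<\ell''\le\tfrac14 .$$
Throughout, $0<\varepsilon\le1$, $N=n\varepsilon^2$, $d\le N$ and $\zeta=\sqrt{d/N}$. The radius $B>0$ is fixed. Positive constants $c,C,N_0$ depend only on $B$ and may change between occurrences. The notation $\tilde O$ hides factors $C\log^CN$.

### 3.1 Problem Setting

Agent $i$ holds $(x_i,y_i)$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. The records are i.i.d. from an unknown law $P$. Put $z=yx$, $\Sigma=\mathbb E[zz^T]$ and $\Theta=\{\theta:\|\theta\|\le B\}$. The risk and the excess risk are
$$L(\theta)=\mathbb E\,\ell(\langle\theta,z\rangle),\qquad \mathcal E(\theta)=L(\theta)-L(\theta^*),\qquad \theta^*\in\arg\min_\Theta L .$$
The analyst must output some $\hat\theta\in\Theta$.

### 3.2 Local Differential Privacy

**Definition 1 ($\varepsilon$-LDP [KLNRS11]).** A Markov kernel $Q$ from records to a standard Borel space is $\varepsilon$-private if $Q(S\mid x,y)\le e^\varepsilon Q(S\mid x',y')$ for all events $S$ and all pairs of records. In a *single-round* protocol, each agent applies one $\varepsilon$-private kernel to her record. The kernels may differ between agents and may depend on shared randomness $R$ that is independent of the data. In a *sequentially interactive* protocol they may also depend on earlier messages.

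We write $\mathcal R_1$ and $\mathcal R_{\rm int}$ for $\inf\sup_P\mathbb E\,\mathcal E(\hat\theta)$ over these two classes of protocols. It is known that $\mathcal R_{\rm int}\le C\zeta$ [DJW13].

### 3.3 Private Moments

Both of our mechanisms estimate the moment tensors $S_k=\mathbb E[z^{\otimes k}]$, using a Gaussian version of the vector randomizer of [DJW13]. An agent assigned order $k$ independently draws:

- a tensor $g\in(\mathbb R^d)^{\otimes k}$ with i.i.d. standard normal entries;
- a sign $\iota$ with mean $\|z\|^k$;
- a sign $\iota'$ with mean $\tanh(\varepsilon/2)$.

She reports $g$ and the bit $o=\iota\iota'\,\mathrm{sgn}\langle g,z^{\otimes k}\rangle$, where $\mathrm{sgn}(0)=1$. Let $\hat S_k$ be the average of $\sqrt{\pi/2}\coth(\varepsilon/2)\,o\,g$ over a group of $n_k$ such agents.

**Lemma 1 (Privacy and accuracy of the moments).** Each report is $\varepsilon$-private. For a fixed subspace $U$ of dimension at most $r$, where $r\ge1$, and for $t\ge0$, with probability at least $1-e^{-t}$,
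$$\sup_{a_1,\dots,a_k\in U,\ \|a_l\|\le1}\big|\langle\hat S_k-S_k,a_1\otimes\cdots\otimes a_k\rangle\big|\le C\sqrt{\frac{k^2r+t}{n_k\varepsilon^2}} .$$

## 4 Well-specified Case for Logistic Regression

**Assumption 1.** There is $\theta^*\in\Theta$ with $\mathbb P(y\mid x)=\sigma(y\langle\theta^*,x\rangle)$. The law of $x$ is arbitrary.

### 4.1 Main Idea

The stationarity condition $\nabla L(\theta)=0$ reads
$$\mathbb E[z]=\mathbb E\big[\tanh(\langle\theta,z\rangle/2)\,z\big].\tag{1}$$
The right side couples the parameter with the record. The approach of [QLW22] undoes this coupling by applying the inverse link to each projected response. For a binary response, however, the result is a constant multiple of $y$, so the estimator is a rescaled least-squares fit. This is not consistent for general covariates.

We invert the link at the level of conditional probabilities instead. If $\mathbb P(y=1\mid x)=\sigma(a)$, then the odds equal $e^a$, which is the same as $\mathbb E[ye^{-ya/2}\mid x]=0$. Hence $\theta^*$ solves
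$$\mathbb E\big[e^{-\langle\theta,z\rangle/2}z\big]=0.\tag{2}$$
This is the stationarity condition of the exponential loss, whose agreement with the logistic model is familiar from boosting [FHT00]. Unlike $\tanh$, the exponential is entire. Its expansion in the moments $S_k$ therefore converges rapidly for every $B$.

> **Mechanism 1: Well-specified Logistic Regression**
> 1. For $k=1,\dots,K=\lfloor\log_2n\rfloor$, assign order $k$ to a separate group of $\lfloor n/2^k\rfloor$ agents, and compute $\hat S_k$.
> 2. Output a minimizer over $\Theta$ of $\hat M(\theta)=1+\sum_{k=1}^K\frac{(-1/2)^k}{k!}\langle\hat S_k,\theta^{\otimes k}\rangle$.

### 4.2 Theoretical Analysis

**Theorem 1 (Privacy and accuracy).** Mechanism 1 is a single-round $\varepsilon$-LDP protocol. Under Assumption 1, $\mathbb E\,\mathcal E(\hat\theta)\le C\sqrt{d/N}$.

**Theorem 2 (Lower bound).** For every sequentially interactive $\varepsilon$-LDP protocol, some law satisfying Assumption 1 has $\mathbb E\,\mathcal E(\hat\theta)\ge c\sqrt{d/N}$.

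Theorem 2 follows the standard argument of [DJW13]. We include it because it also supplies the lower bound for $B\le\pi$ in the next section.

## 5 Agnostic Case for Logistic Regression

We now drop Assumption 1. Equations (1) and (2) then have different solutions in general, so we must work with (1).

### 5.1 Main Idea

The function $t\mapsto\tanh(Bt/2)$ has poles at $\pm i\pi/B$. When $B>\pi$ they lie inside the unit disc, and its Taylor series no longer converges on all of $[-1,1]$. The map $\mathrm{artanh}$ sends the disc to a strip of half-width $\pi/4$, and it sends these poles to heights $\pm\lambda\pi/4$. This leads to the following tradeoff between bias and coefficient size.

**Lemma 2 (Removing the poles).** For every $m\in(0,1]$ there is a real polynomial $q(t)=\sum_kq_kt^k$ of degree at most $C\log^2(e/m)$ such that
$$\sup_{t\in[-1,1]}|q(t)-\ell'(Bt)|\le Cm^\lambda,\qquad\sum_k|q_k|\le Cm^{\lambda-1}\log^2(e/m).$$

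Suppose we use $q$ for the gradient in an $r$-dimensional subspace where the covariates have standard deviation $s$. The bias is then about $sm^\lambda$, and the privacy noise is about $m^{\lambda-1}\sqrt{r/N}$. The best $m$ depends on $s$, so we use a different polynomial at each scale of $\Sigma$. Since $\mathrm{tr}\,\Sigma\le1$, scale $s$ has dimension at most about $\min\{d,s^{-2}\}$. The analyst can locate this subspace as long as $s^2\gtrsim\zeta$. None of these choices affects what the agents send, so one round suffices.

Let $\gamma=\lambda/(1+2\lambda)$. Balancing the errors gives the rate
$$\psi=\begin{cases}\zeta^{2\lambda/(1+\lambda)},& d\le N^\gamma,\\[2pt] \max\{N^{-\gamma},\ \zeta^\lambda d^{-(1-\lambda)/2}\},& N^\gamma<d\le N^{1/3},\\[2pt] \max\{N^{-\gamma},\ \zeta^{(1+\lambda)/2}\},& N^{1/3}<d\le N.\end{cases}$$
We always have $\zeta\le\psi\le1$ (Lemma 7), and $\psi=\zeta$ when $B\le\pi$.

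The mechanism uses the following quantities, none of which depends on the data. Put $\Lambda=\log^2N$, $s_0^2=\psi$, and $s_j^2=2^{1-j}\psi$ for $j\ge1$. Let $J\ge1$ be the largest index with $s_J^2\ge\zeta$. For $0\le j\le J$, let $q_j(t)=\sum_kq_{j,k}t^k$ be the polynomial of Lemma 2 for
$$m_j=\min\{1,(\psi/s_j)^{1/\lambda}\}.$$
Let $K$ be one more than the largest of their degrees. Since $m_j\ge N^{-1/(4\lambda)}$, we have $K=O(\log^2N)$. Also $J=O(\log N)$.

> **Mechanism 2: Agnostic Logistic Regression**
> 1. Form $K+1$ groups of $\lfloor n/(K+1)\rfloor$ agents. From the first $K$, compute $\hat S_1,\dots,\hat S_K$. From the last, compute another estimate of $S_2$ and symmetrize it to get $\hat\Sigma$.
> 2. Split $\mathbb R^d=V_0\oplus\dots\oplus V_J$ according to the eigenvalues of $\hat\Sigma$. The space $V_0$ takes those above $2\Lambda s_1^2$. For $1\le j<J$, the space $V_j$ takes those in $(2\Lambda s_{j+1}^2,2\Lambda s_j^2]$. The space $V_J$ takes the rest. Let $\Pi_j$ be the orthogonal projection onto $V_j$.
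> 3. Define the vector $\hat g(\theta)$ by requiring, for all $a\in\mathbb R^d$,
> $$\langle\hat g(\theta),a\rangle=\sum_{j=0}^J\sum_kq_{j,k}\big\langle\hat S_{k+1},(\Pi_0\theta/B)^{\otimes k}\otimes\Pi_ja\big\rangle .$$
> 4. Starting from $0$, iterate $\theta\leftarrow\mathrm{Proj}_\Theta(\theta-\hat g(\theta)/N)$. Output the average of the first $\lceil N^2\rceil$ iterates.

### 5.2 Theoretical Analysis

**Theorem 3 (Privacy and accuracy).** Let $N\ge N_0$. Mechanism 2 is a single-round $\varepsilon$-LDP protocol, and $\mathbb E\,\mathcal E(\hat\theta)=\tilde O(\psi)$ for every $P$.

The same poles obstruct every other protocol. To show this, we construct a signed measure that correlates with the link but is almost orthogonal to all spherical harmonics. Let $G_k$ be the degree-$k$ Gegenbauer polynomial of the sphere $\mathbb S^{D-1}$, normalized by $G_k(1)=1$.

**Lemma 3 (A hidden perturbation).** Let $B>\pi$ and $N\ge N_0$. Put $\eta=1/\log N$, $\rho=1-\eta$ and $b=\rho^2B$. Suppose $D\ge4\eta^{-3}+1$ and $1/N\le m\le\eta$. Then there are a probability measure $\mu$ and a signed measure $\nu$ on $[-1,1]$ such that $|\nu|\le\mu$ and
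$$\sup_{k\ge0}\Big|\int G_k\,d\nu\Big|\le4m,\qquad\int\tanh(bt/2)\,\nu(dt)\le-c\,m^\lambda .$$

**Theorem 4 (Lower bound).** If $N\ge N_0$ and $10\log^3N\le d\le N$, then $\mathcal R_1\ge c\,\psi/\log^4N$.

**Corollary 1 (When interaction helps).** Under the conditions of Theorem 4:

- if $B\le\pi$, then $\mathcal R_1=\tilde O(\mathcal R_{\rm int})$;
- if $B>\pi$, then $\lambda<1$ and $\mathcal R_1/\mathcal R_{\rm int}\ge c\,(N/d)^{(1-\lambda)/4}/\log^4N$.

**Corollary 2 (Sample complexity).** Let $\alpha>0$ be small enough. Up to powers of $\log(d/\alpha)$, a single round with $d\varepsilon^{-2}\alpha^{-1-1/\lambda}$ agents achieves expected excess risk $\alpha$. If $C\log^3(1/\alpha)\le d\le1/\alpha$, this many agents are also necessary, up to such factors.

**Remark.** Theorem 4 allows shared randomness, messages of any length and unlimited computation. It is stated for pure LDP and for outputs in $\Theta$, and it does not cover $d<10\log^3N$. In our mechanisms each agent sends a single bit if the Gaussian tensors come from the shared randomness. The tensors of Mechanism 2 have $d^{O(\log^2N)}$ entries, however, so we do not claim polynomial running time. We have not optimized the logarithmic factors or the dependence of the constants on $B$.

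## A Supporting lemmas

**Lemma 4 (Spherical averages [AH12, Chapter 2]).** Let $D\ge3$ and give $\mathbb S^{D-1}$ its uniform probability measure. Let $(A_tf)(u)$ be the average of $f$ over $\{x\in\mathbb S^{D-1}:\langle x,u\rangle=t\}$. On $L^2(\mathbb S^{D-1})$, the operator $A_t$ multiplies spherical harmonics of degree $k$ by
$$G_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,W\big)^k,$$
where $W$ is one coordinate of a uniform point of $\mathbb S^{D-2}$. Harmonics of degree $k$ have parity $(-1)^k$. For $D=4$, $G_k(\cos\phi)=\frac{\sin((k+1)\phi)}{(k+1)\sin\phi}$.

We also use the standard bound $\mathbb Ee^{aW}\le e^{a^2/(2(D-1))}$ for real $a$.

**Lemma 5 (Contraction; cf. [DJW13]).** Let $Q$ be a fixed $\varepsilon$-private kernel, and let $(P,P')$ be a random pair of laws. Then
$$\mathbb E\,\mathrm{KL}(QP\,\|\,QP')\le12\varepsilon^2\sup_{|f|\le1}\mathbb E\Big(\int f\,d(P-P')\Big)^2 ,$$
where the supremum is over deterministic measurable $f$.

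**Lemma 6 (Correlation and information; cf. [XR17]).** Let $\tau$ be uniform on $\{\pm1\}^r$, and let $Z\in\mathbb R^r$ be random with $\|Z\|\le B$. Then $\mathbb E\langle Z,\tau\rangle\le B\sqrt{2I(\tau;Z)}$.

**Lemma 7 (Properties of the rate).** We have $\zeta^{(1+\lambda)/2}\le\psi\le\zeta^{2\lambda/(1+\lambda)}$. Moreover, whenever $s>0$ and $\zeta\le s^2\le\psi$,
$$H(s):=s^{1-\lambda}\big(\min\{d,s^{-2}\}/N\big)^{\lambda/2}\le\psi .$$

## B Proofs of Supporting Lemmas

**Proof of Lemma 5.** Let $Q_0$ be the output law at one fixed record. Each $Q(\cdot\mid x,y)$ has a density $1+f_o(x,y)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to $Q_0(do)$, so $|f_o|\le2\varepsilon$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(QP\|QP')\le e^\varepsilon\int\Big(\int f_o\,d(P-P')\Big)^2Q_0(do).$$
Take expectations and use $4e\le12$. ∎

**Proof of Lemma 6.** If $\tau'$ is an independent copy of $\tau$, then $\mathbb Ee^{a\langle Z,\tau'\rangle}\le e^{a^2B^2/2}$. The Donsker–Varadhan inequality gives $a\,\mathbb E\langle Z,\tau\rangle\le I(\tau;Z)+a^2B^2/2$. Optimize over $a>0$. ∎

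**Proof of Lemma 7.** Put $\bar\psi=\zeta^{2\lambda/(1+\lambda)}$. Direct substitution shows that
$$d\le N^\gamma\iff d\bar\psi\le1\iff\bar\psi\le N^{-\gamma},\qquad d\le N^{1/3}\iff d\zeta\le1 .$$
Also $\zeta^\lambda\bar\psi^{(1-\lambda)/2}=\bar\psi$, and $\zeta^{(1+\lambda)/2}\le\bar\psi$ because $(1+\lambda)^2\ge4\lambda$. In the middle regime $\zeta\le1/d\le\bar\psi$. The first claim follows in all three regimes.

The function $H$ is a power of $s$ on each side of $d^{-1/2}$. It therefore suffices to check the two endpoints and this break point.

- At $s^2=\zeta$, we have $H(s)\le\zeta^{(1+\lambda)/2}\le\psi$.
- At $s^2=\psi$, if $d\le N^\gamma$ then $H(s)\le\psi^{(1-\lambda)/2}\zeta^\lambda=\psi$. Otherwise $H(s)\le\psi(\psi^{1+2\lambda}N^\lambda)^{-1/2}\le\psi$, because $\psi\ge N^{-\gamma}$.
- The break point can be interior only in the middle regime. There $H(d^{-1/2})=\zeta^\lambda d^{-(1-\lambda)/2}\le\psi$. ∎

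## C Omitted Proofs

**Proof of Lemma 1.** The tensor $g$ is independent of the record. Given $g$, each value of $o$ has probability in $[1/(1+e^\varepsilon),e^\varepsilon/(1+e^\varepsilon)]$, whatever the record is. This proves privacy.

For $a\ne0$ we have $\mathbb E[g\,\mathrm{sgn}\langle g,a\rangle]=\sqrt{2/\pi}\,a/\|a\|$, so $\hat S_k$ is unbiased. The inner product of one summand with a fixed tensor $a$ of Euclidean norm at most one is bounded in absolute value by $C|\langle g,a\rangle|/\varepsilon$. Hence $\langle\hat S_k-S_k,a\rangle$ is sub-Gaussian with variance proxy $C/(n_k\varepsilon^2)$.

Take a $1/(2k)$-net of the unit ball of $U$ with at most $(1+4k)^r$ points. By multilinearity, the supremum in the lemma is at most twice the maximum over $k$-tuples from the net. There are at most $e^{2k^2r}$ such tuples, and a union bound finishes the proof. ∎

**Proof of Theorem 1.** Privacy follows from Lemma 1. Let $M(\theta)=\mathbb Ee^{-\langle\theta,z\rangle/2}$. Integrating the tail bound of Lemma 1 and using $n_k\ge n/2^{k+1}$, we get
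$$\mathbb E\sup_\Theta|\hat M-M|\le C\zeta\sum_{k\le K}\frac{(B/2)^k}{k!}k2^{k/2}+\sum_{k>K}\frac{(B/2)^k}{k!}\le C\zeta+\frac{e^B}n\le C\zeta .$$
Hence $\mathbb E[M(\hat\theta)-M(\theta^*)]\le C\zeta$.

The function $a\mapsto\sigma(a)e^{-a/2}$ is even, so Assumption 1 gives $\nabla M(\theta^*)=0$. It also gives $\nabla L(\theta^*)=0$. On $\Theta$ we have $\nabla^2M\succeq\frac14e^{-B/2}\Sigma$ and $\nabla^2L\preceq\frac14\Sigma$. Therefore
$$\mathcal E(\hat\theta)\le\tfrac18\|\hat\theta-\theta^*\|_\Sigma^2\le e^{B/2}\big(M(\hat\theta)-M(\theta^*)\big).\qquad∎$$

**Proof of Theorem 2.** Let $\tau$ be uniform on $\{\pm1\}^d$. Put $a=\tau/\sqrt d$ and $\theta^*=Ba$. Let $x=a$ with probability $w=\zeta/20$, and let $x=0$ otherwise. Draw $y$ according to Assumption 1.

This law is within total variation distance $w$ of the law with $x=0$ and a uniform label. Lemma 5 and the chain rule bound the KL divergence between the two transcripts by $48Nw^2\le d/8$. So $I(\tau;\hat\theta)\le d/8$, and Lemma 6 gives $\mathbb E\langle\hat\theta,a\rangle\le B/2$. Since $\ell''\ge c$ on $[-B,B]$,
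$$\mathbb E\,\mathcal E(\hat\theta)\ge cw\,\mathbb E\big(B-\langle\hat\theta,a\rangle\big)^2\ge c\zeta.\qquad∎$$

**Proof of Lemma 2.** It suffices to approximate $f(t)=\tanh(Bt/2)$. If $m$ exceeds a positive constant, the zero polynomial works. So we may assume that $T=\frac4\pi\log(1/m)$ is large.

Put $\varrho=1+1/T$ and $\omega(t)=\mathrm{artanh}(t/\varrho)$. The map $\omega$ sends the disc $|t|<\varrho$ onto the strip $|\mathrm{Im}\,\omega|<\pi/4$, and it is real on $[-1,1]$.

The poles of $f$ are the odd multiples of $i\pi/B$. They are simple, with residue $2/B$. Let $\mathcal P$ be the set of poles of modulus at most $1$, which is empty if $B<\pi$. For large $T$, every other pole has modulus at least $1+2/T$. For $p\in\mathcal P$ define
$$\varphi_p(t)=\exp\big(-iT\,\mathrm{sgn}(\mathrm{Im}\,p)\,(\omega(t)-\omega(p))\big).$$
Then $\varphi_p(p)=1$, and $|\mathrm{Im}\,\omega(p)|=\arctan(|p|/\varrho)\ge\pi\lambda/4-1/T$. It follows that $|\varphi_p|\le e\,m^\lambda$ on $[-1,1]$, and that $|\varphi_p|\le e\,m^{\lambda-1}$ on the disc. Set
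$$F(t)=f(t)-\frac2B\sum_{p\in\mathcal P}\frac{\varphi_p(t)}{t-p}.$$
The poles cancel, so $F$ is holomorphic on $|t|<\varrho$. Conjugate poles contribute conjugate terms on the real axis, so $F$ has real Taylor coefficients. On $[-1,1]$ we have $|t-p|\ge\pi/B$, and so $|F-f|\le Cm^\lambda$.

Near the circle $|t|=\varrho$, every pole is at distance at least $1/(2T)$. Hence $|F|\le CTm^{\lambda-1}$ there. By Cauchy's estimate, the $k$-th Taylor coefficient of $F$ is at most $CTm^{\lambda-1}\varrho^{-k}$ in absolute value. These bounds sum to at most $CT^2m^{\lambda-1}$. The terms with $k>4T^2$ sum to at most $CT^2m^{\lambda-1}e^{-2T}\le Cm^\lambda$. Truncating the series at that degree proves the lemma. ∎

**Proof of Theorem 3.** Privacy follows from Lemma 1, since steps 2–4 only process the reports.

**Step 1: The subspaces.** By Lemma 1, $\|\hat\Sigma-\Sigma\|\le\Lambda\zeta$ with probability at least $1-N^{-2}$. Condition on such a $\hat\Sigma$. Since $s_j^2\ge\zeta$ for $j\le J$,
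$$\|a\|_\Sigma^2\le3\Lambda s_j^2\|a\|^2\qquad\text{for }a\in V_j\oplus\dots\oplus V_J,\ 1\le j\le J.\tag{3}$$
For $j<J$ and $a\in V_0\oplus\dots\oplus V_j$, we likewise have $\|a\|_\Sigma^2\ge\Lambda s_{j+1}^2\|a\|^2$. As $\mathrm{tr}\,\Sigma\le1$, it follows that $\dim(V_0+V_j)\le r_j$, where
$$r_j=\min\{d,2s_j^{-2}\}\quad(j<J),\qquad r_J=d .$$
The tensors $\hat S_k$ are independent of $\hat\Sigma$. Apply Lemma 1 with $U=V_0+V_j$ and $t=2\log N$, for every $j$ and $k$. Outside an event of total probability at most $1/N$, all the resulting errors are $\tilde O(\sqrt{r_j/N})$. We work on this good event.

**Step 2: Noise at each scale.** We claim that
$$m_j^{\lambda-1}\sqrt{r_j/N}\le C\psi .\tag{4}$$
If $m_j=1$, this follows from $\zeta\le\psi$. Otherwise $s_jm_j^\lambda=\psi$, and the left side equals
$$\psi\Big(s_j^{1-\lambda}(r_j/N)^{\lambda/2}/\psi\Big)^{1/\lambda}.$$
For $j<J$, the expression in parentheses is bounded by Lemma 7. For $j=J$, it is bounded because $s_J^2<2\zeta$ and $\zeta^{(1+\lambda)/2}\le\psi$.

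**Step 3: Error of the gradient.** Fix $\theta\in\Theta$, and write $\theta_0=\Pi_0\theta$. For $\|\Delta\|\le2B$,
$$\begin{aligned}\langle\nabla L(\theta)-\hat g(\theta),\Delta\rangle={}&\langle\nabla L(\theta)-\nabla L(\theta_0),\Delta\rangle\\&+\sum_j\mathbb E\Big[\big(\ell'(\langle\theta_0,z\rangle)-q_j(\langle\theta_0,z\rangle/B)\big)\langle\Pi_j\Delta,z\rangle\Big]\\&+\sum_{j,k}q_{j,k}\big\langle S_{k+1}-\hat S_{k+1},(\theta_0/B)^{\otimes k}\otimes\Pi_j\Delta\big\rangle .\end{aligned}$$
We bound the three lines in absolute value.

- The first is at most $\frac14\|\theta-\theta_0\|_\Sigma\|\Delta\|_\Sigma=\tilde O(\sqrt\psi)\|\Delta\|_\Sigma$, by (3).
- In the second, term $j$ is at most $Cm_j^\lambda\|\Pi_j\Delta\|_\Sigma$. For $j\ge1$ this is $\tilde O(m_j^\lambda s_j)=\tilde O(\psi)$ by (3). For $j=0$ we have $m_0^\lambda=\sqrt\psi$ and $\|\Pi_0\Delta\|_\Sigma\le\|\Delta\|_\Sigma+\tilde O(\sqrt\psi)$.
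- The third is $\tilde O(\psi)$ by Step 1, Lemma 2 and (4).

Thus, uniformly in $\theta$ and $\Delta$,
$$|\langle\nabla L(\theta)-\hat g(\theta),\Delta\rangle|\le\tilde O(\sqrt\psi)\,\|\Delta\|_\Sigma+\tilde O(\psi).\tag{5}$$
In particular $\sup_\Theta\|\hat g\|=\tilde O(1)$.

**Step 4: Excess risk.** Take $\Delta=\theta-\theta^*$. Optimality of $\theta^*$, together with $\ell''\ge c$ on $[-B,B]$, gives $\|\Delta\|_\Sigma^2\le C\mathcal E(\theta)$. Convexity gives $\mathcal E(\theta)\le\langle\nabla L(\theta),\Delta\rangle$. With (5) and the AM–GM inequality, these yield
$$\mathcal E(\theta)\le2\langle\hat g(\theta),\theta-\theta^*\rangle+\tilde O(\psi).$$
If $\theta^+$ is the iterate following $\theta$, then nonexpansiveness of the projection gives
$$2\langle\hat g(\theta),\theta-\theta^*\rangle\le N\big(\|\theta-\theta^*\|^2-\|\theta^+-\theta^*\|^2\big)+\|\hat g(\theta)\|^2/N .$$
Averaging over the $\lceil N^2\rceil$ iterates and using convexity, we obtain $\mathcal E(\hat\theta)=\tilde O(\psi+1/N)=\tilde O(\psi)$. Since $\mathcal E\le B$ on $\Theta$, the bad event adds at most $B/N$ to the expectation. ∎

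**Proof of Lemma 3.** Let $T=\frac4\pi\log(1/m)$. Then $\eta T\le4/\pi$, and $T$ is large when $N$ is. Let $\mu$ and $\nu$ be the images, under $\omega\mapsto\rho\tanh\omega$, of the measures $\pi^{-1/2}e^{-\omega^2}d\omega$ and $-\pi^{-1/2}\sin(T\omega)e^{-\omega^2}d\omega$ on $\mathbb R$. Then $|\nu|\le\mu$. For real-valued $f$ we have $\int f\,d\nu=-\mathrm{Im}\,\mathcal I(f)$, where
$$\mathcal I(f)=\frac1{\sqrt\pi}\int_{\mathbb R}f(\rho\tanh\omega)\,e^{iT\omega-\omega^2}\,d\omega .$$

**Step 1: Low degrees.** Let $k\le\eta(D-1)$. The formula for $G_k$ in Lemma 4 is a polynomial identity, because the odd moments of $W$ vanish. So for complex $|t|\le\rho$,
$$|G_k(t)|\le\mathbb E(1-\eta+\sqrt2|W|)^k\le2\exp\big(-k\eta+k^2/(D-1)\big)\le2 .$$
Move the contour to the line $\mathrm{Im}\,\omega=\pi/4$, on which $|\tanh\omega|=1$. This gives $|\mathcal I(G_k)|\le2e^{\pi^2/16}e^{-\pi T/4}\le4m$.

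**Step 2: High degrees.** Let $k>\eta(D-1)$. For real $|t|\le\rho$, splitting according to whether $W^2\le1/2$ gives
$$|G_k(t)|\le\mathbb E\big(1-(1-t^2)(1-W^2)\big)^{k/2}\le e^{-\eta k/4}+2e^{-(D-1)/4}\le3e^{-1/\eta}\le3m .$$
Since $\nu$ is supported on $[-\rho,\rho]$ and has total variation at most one, $|\int G_k\,d\nu|\le3m$.

**Step 3: The link.** Let $f(t)=\tanh(bt/2)$ and $h_*=\arctan(\pi/B)=\pi\lambda/4$. Fix $h_1$, depending only on $B$, with
$$h_*<h_1<\min\{\pi/4,\arctan(3\pi/B)\}.$$
For small $\eta$, the function $f(\rho\tanh\omega)$ has exactly one pole with $0\le\mathrm{Im}\,\omega\le h_1$. It lies at $ih_0$, where $h_0=\arctan(\pi/(\rho b))\le h_*+C\eta$, and its residue is $2\cos^2h_0/(\rho b)$.

The closure of the curve $\tanh(\mathbb R+ih_1)$ is a compact arc that meets the imaginary axis only at $i\tan h_1$. Hence $|f(\rho\tanh\omega)|\le C$ on the line $\mathrm{Im}\,\omega=h_1$, uniformly for small $\eta$. The residue theorem now gives
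$$\mathcal I(f)=i\,\frac{4\sqrt\pi\cos^2h_0}{\rho b}\,e^{h_0^2-Th_0}+O(e^{-Th_1}).$$
Since $\eta T$ is bounded and $T$ is large, $\mathrm{Im}\,\mathcal I(f)\ge ce^{-Th_*}=cm^\lambda$. ∎

**Proof of Theorem 4.** For $B\le\pi$ we have $\psi=\zeta$, and Theorem 2 applies. Let $B>\pi$ and $D=\lceil d/2\rceil$, and take $\eta,\rho,b$ as in Lemma 3. The assumption on $d$ ensures $D\ge4\eta^{-3}+1$.

Suppose that an integer $1\le r\le d/8$ and numbers $s>0$ and $m\in[1/N,\eta]$ satisfy
$$s\le m^\lambda,\qquad Nm^2s^2\le\eta^3r,\qquad\text{and either }4rs^2\le1\text{ or }s\le m.\tag{6}$$
Steps 1–4 show that in this case
$$\mathcal R_1\ge c\,\eta^2s\,m^\lambda .\tag{7}$$
Step 5 then chooses the parameters.

**Step 1: Encoding $r$ signs.** Let $\tau$ be uniform on $\{\pm1\}^r$. We construct orthonormal vectors $v=(v_1,\dots,v_r)$ in $\mathbb R^{4r}$, independent of $\tau$, and a law $\Gamma=\Gamma_{\tau,v}$ on the unit ball of $\mathbb R^{4r}$. With $a=r^{-1/2}\sum_j\tau_jv_j$, they will have three properties:

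(a) If $w\sim\Gamma$, then $\mathbb Ew=sa$ and $\mathbb E\langle a,w\rangle^2\le5s^2$.

(b) For odd $h$ with $|h|\le1$, we have $\mathbb E_{\tau,v}(\int h\,d\Gamma)^2\le2s^2$.

(c) For even $h$ with $|h|\le1$ and every $v$, we have $\mathrm{Var}_\tau(\int h\,d\Gamma)\le m^2s^2$.

*Case $4rs^2\le1$.* Put $s'=s\sqrt r\le1/2$. Split $\mathbb R^{4r}$ into $r$ blocks of dimension four, and let $v_j$ be a uniform unit vector in block $j$. To sample $w$, pick $j$ uniformly, and then pick a uniform unit vector in block $j$ subject to $\langle w,v_j\rangle=\tau_js'$. Then $\mathbb Ew=sa$ and $\langle a,w\rangle=s$, which proves (a).

Let $h_j$ be the restriction of $h$ to the unit sphere of block $j$. For even $h$, the integral $\int h\,d\Gamma$ does not depend on $\tau$, which proves (c). For odd $h$, it equals $r^{-1}\sum_j\tau_j(A_{s'}h_j)(v_j)$. By Lemma 4 in dimension four, the eigenvalues of $A_{s'}$ for odd $k$ have absolute value
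$$\frac{|\sin((k+1)\arcsin s')|}{(k+1)\sqrt{1-s'^2}}\le\frac{s'}{\sqrt{1-s'^2}} .$$
The second moment in (b) is therefore at most $\frac43s'^2/r\le2s^2$.

*Case $4rs^2>1$.* Now $s\le m$. Take any fixed orthonormal $v_j$, and let $w=r^{-1/2}\sum_je_jv_j$, where the $e_j$ are independent signs with means $s\tau_j$. Then $\mathbb Ew=sa$ and $\mathbb E\langle a,w\rangle^2\le s^2+1/r\le5s^2$. The Fourier expansion of $h$ on the cube gives
$$\int h\,d\Gamma=\sum_{S\subseteq[r]}\hat h(S)\,s^{|S|}\prod_{j\in S}\tau_j .$$
By Parseval's identity, its second moment is at most $s^2$ for odd $h$. Its variance is at most $s^4\le m^2s^2$ for even $h$.

**Step 2: The hard distribution.** Take $\mu,\nu$ from Lemma 3, and put $\kappa=\sigma(-B)$. Let $u$ be uniform on $\mathbb S^{D-1}$ and independent of $(\tau,v)$. Given $(u,v,\tau)$, define the law $P_\tau$ of a record as follows. First draw $(t,y,\xi)\in[-1,1]\times\{\pm1\}^2$ from
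$$\tfrac12\big[\sigma(ybt)\,\mu(dt)+\kappa\,\xi\,\nu(dt)\big].\tag{8}$$
This measure is nonnegative because $|\nu|\le\mu$. It has mass one because the second term cancels when summed over $\xi$.

Next draw $x'$ uniformly from $\{x'\in\mathbb S^{D-1}:\langle x',u\rangle=t\}$, and independently draw $w\sim\Gamma$. Set
$$x=(\rho x',\ \eta\,\xi w)\in\mathbb R^D\times\mathbb R^{4r},$$
padded with zeros to dimension $d$. Then $\|x\|^2\le\rho^2+\eta^2\le1$.

**Step 3: The messages reveal little about $\tau$.** Let $|f|\le1$ be a function of the record. Write $f^+$ and $f^-$ for the even and odd parts, in $w$, of $(x',w,y)\mapsto f((\rho x',\eta w),y)$. Summing (8) over $\xi$ gives
$$\int f\,dP_\tau=\int h_u\,d\Gamma+\kappa\sum_{y=\pm1}(A_\nu F_y)(u),$$
where $A_\nu=\int A_t\,\nu(dt)$ and
$$h_u(w)=\sum_y\int\sigma(ybt)\,\big(A_tf^+(\cdot,w,y)\big)(u)\,\mu(dt),\qquad F_y(x')=\int f^-(x',w,y)\,\Gamma(dw).$$
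The function $h_u$ is even, is bounded by one, and does not depend on $\tau$. So (c) applies to the first term.

By Lemmas 3 and 4, the operator $A_\nu$ has norm at most $4m$ on $L^2(\mathbb S^{D-1})$. Since $u$ is independent of $(\tau,v)$, property (b) gives
$$\mathbb E\big[(A_\nu F_y)(u)^2\big]\le16m^2\,\mathbb E_{\tau,v}\|F_y\|_{L^2}^2\le32m^2s^2 .$$
Altogether, $\mathbb E_{u,v}\mathrm{Var}_\tau(\int f\,dP_\tau)\le Cm^2s^2$.

Now fix a single-round protocol with kernels $Q_i$ and messages $O=(O_1,\dots,O_n)$. Include the analyst's own randomness in $R$, and let $\bar P=\mathbb E_\tau P_\tau$. Given $R$, the kernels do not depend on $(u,v,\tau)$; this is where the single round is used. The messages are independent given $(u,v,\tau,R)$. Hence, by Lemma 5 and (6),
$$I(\tau;O\mid u,v,R)\le\sum_i\mathbb E\,\mathrm{KL}(Q_iP_\tau\,\|\,Q_i\bar P)\le CNm^2s^2\le\frac{\eta^2r}{32}$$
for large $N$.

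Let $\hat\theta_2$ be the component of $\hat\theta$ in $\mathbb R^{4r}$. The vector $Z=(\langle\hat\theta_2,v_j\rangle)_{j\le r}$ has norm at most $B$ and is a function of $(O,v,R)$. Since $\tau$ is independent of $(u,v,R)$, we get $I(\tau;Z)\le\eta^2r/32$. Lemma 6 then gives
$$\mathbb E\langle\hat\theta_2,a\rangle\le B\eta/4 .\tag{9}$$

**Step 4: A small excess risk requires knowledge of $\tau$.** Let $\theta^\circ=(\rho Bu,0)$, so that $\langle\theta^\circ,x\rangle=bt$. We compute $\nabla L(\theta^\circ)=-\mathbb E[y\,\sigma(-ybt)\,x]$, using $\mathbb E[x\mid t,y,\xi]=(\rho tu,\eta\xi sa)$.

The first term of (8) contributes zero, because $\sum_yy\,\sigma(ybt)\sigma(-ybt)=0$. For the second term we use $-\sum_yy\,\sigma(-ybt)=\tanh(bt/2)$ and sum over $\xi$. The result is
$$\nabla L(\theta^\circ)=-\delta\eta s\,(0,a),\qquad\delta:=-\kappa\int\tanh(bt/2)\,\nu(dt)\ge cm^\lambda .$$
The point $\theta'=(\rho Bu,\eta Ba)$ lies in $\Theta$. By $\ell''\le1/4$, property (a) and $s\le m^\lambda\le C\delta$,
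$$L(\theta')\le L(\theta^\circ)-B\delta\eta^2s+\tfrac58B^2\eta^4s^2\le L(\theta^\circ)-\tfrac34B\delta\eta^2s$$
for large $N$. On the other hand, convexity gives $L(\hat\theta)\ge L(\theta^\circ)-\delta\eta s\langle\hat\theta_2,a\rangle$. Subtracting and using (9), we obtain
$$\mathbb E\,\mathcal E(\hat\theta)\ge\tfrac12B\delta\eta^2s .$$
This expectation includes the average over $(u,v,\tau)$, so the bound holds for some fixed choice of them. This proves (7).

**Step 5: Choice of parameters.** Consider the pairs $(\bar s,\bar m)$ below, and put $\bar r=N\bar m^2\bar s^2$.

| Range of $d$ | $\bar s$ | $\bar m$ | $\bar r$ | $\bar s\,\bar m^\lambda$ |
|---|---|---|---|---|
| $d\le N^\gamma$ | $\zeta^{\lambda/(1+\lambda)}$ | $\zeta^{1/(1+\lambda)}$ | $d$ | $\zeta^{2\lambda/(1+\lambda)}$ |
| $d\ge N^\gamma$ | $N^{-\gamma/2}$ | $N^{-\gamma/(2\lambda)}$ | $N^\gamma$ | $N^{-\gamma}$ |
| $N^\gamma\le d\le N^{1/3}$ | $d^{-1/2}$ | $d/\sqrt N$ | $d$ | $\zeta^\lambda d^{-(1-\lambda)/2}$ |
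| all $d$ | $\sqrt\zeta$ | $\sqrt\zeta$ | $d$ | $\zeta^{(1+\lambda)/2}$ |

In every row, $N^{-1/2}\le\bar m\le1$, $\bar s\le\bar m^\lambda$ and $16\le\bar r\le d$. In the first three rows $\bar r\bar s^2\le1$, and in the last row $\bar s=\bar m$.

Therefore $s=\eta\bar s$, $m=\eta\bar m$ and $r=\lfloor\bar r/8\rfloor\ge\bar r/16$ satisfy (6) for large $N$. By (7), $\mathcal R_1\ge c\eta^4\bar s\bar m^\lambda$. The last column contains every term in the definition of $\psi$, so $\mathcal R_1\ge c\psi/\log^4N$. ∎

**Proof of Corollary 1.** By [DJW13] and Theorem 2, $\mathcal R_{\rm int}$ is of order $\zeta$. For $B\le\pi$, apply Theorem 3 with $\psi=\zeta$. For $B>\pi$, apply Theorem 4 with $\psi\ge\zeta^{(1+\lambda)/2}$. ∎

**Proof of Corollary 2.** Put $N_\alpha=d\alpha^{-1-1/\lambda}$. By Lemma 7, $\psi\le(d/N)^{\lambda/(1+\lambda)}$, and the right side equals $\alpha$ at $N=N_\alpha$. Theorem 3 gives the upper bound once $N$ exceeds $N_\alpha$ by a suitable power of $\log(d/\alpha)$.

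For the lower bound, $d\le1/\alpha$ implies $N_\alpha\le\alpha^{-1/\gamma}$. Take $N=N_\alpha/A$, where $A$ is of the order of a large power of $\log(1/\alpha)$. The conditions of Theorem 4 then hold, and
$$\psi\ge\min\{(d/N)^{\lambda/(1+\lambda)},N^{-\gamma}\}\ge A^\gamma\alpha .$$
Hence $\mathcal R_1>\alpha$. Since $\mathcal R_1$ is nonincreasing in $n$, no smaller number of agents suffices either. ∎
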